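\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,times,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\bi}{{\bf i}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\by}{{\bf y}}
\newcommand{\bl}{{\bm \ell}}
\newcommand{\hl}{\hat{\ell}}

\title{Tracking with No Metric: Path-Length Regret for the Expert Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for tracking the best expert pay full price for a switch even when the two experts involved behave almost identically. We give a parameter-free algorithm, RelayHedge, that pays according to their similarity without being told which experts are similar. Simultaneously for every metric on the $N$ experts under which the losses turn out to be Lipschitz, its regret to any sequence of experts of path length $P$ is $O(\sqrt{T(1+P)\ln(NT)})$. The guarantee also holds on every time interval. By comparison, we show that AdaNormalHedge.TV (Luo and Schapire, 2015) can have regret $\Omega(T^{2/3})$ when $P\le1$. Although the metric has order $N^2$ unknown entries, a randomized version attains our bound, up to logarithmic factors, in $N\,\mathrm{polylog}(NT)$ space and time per round, even against an adaptive adversary. As consequences, total variation can be replaced by an unknown transport cost for general time-varying competitors, and a drifting classifier can be tracked under arbitrary labels at nearly the noise-free rate. Finally, we show that path length is the threshold beyond which knowing the metric helps. For competitors of bounded $\alpha$-variation with $1<\alpha<2$, the minimax regret grows like $T^{\alpha/(\alpha+1)}$ when the metric is hidden and like $\sqrt T$ when it is given.
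\end{abstract}

\section{Introduction}
In prediction with expert advice, a player repeatedly spreads a unit of weight over $N$ experts and pays their weighted average loss. In a changing environment the natural benchmark is a sequence of experts. Herbster and Warmuth (1998) showed how to compete with sequences that switch at most $S$ times. Luo and Schapire (2015) obtained regret $O(\sqrt{T(1+S)\ln(NT)})$ with no prior information, and extended it to sequences of mixtures, with $S$ replaced by their total variation.

Counting switches ignores how the experts are related. Large pools usually contain many near-duplicates, such as neighboring hyperparameter settings or successive checkpoints of a model. Insensitivity to such redundancy was an original goal of parameter-free hedging (Chaudhuri et al., 2009), but tracking bounds do not have it. Suppose the best setting of a hyperparameter moves slowly across a grid. Refining the grid increases the number of switches until the bound is vacuous, although the task has hardly changed.

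Online convex optimization avoids this problem by measuring the competitor's \emph{path length} $P$. The optimal regret there is of order $\sqrt{T(1+P)}$ (Zinkevich, 2003; Zhang et al., 2018). Those algorithms rely on convexity and on known coordinates. In the expert problem there are no coordinates, and supplying a similarity structure would mean supplying order $N^2$ parameters. We ask whether the path-length rate can be achieved from the losses alone.

It can. Call a metric $\rho$ \emph{valid} if the losses of any two experts $i,j$ differ by at most $\rho(i,j)$ on every round. The metric may be chosen after the game is over. Our two main results are the following.
\begin{enumerate}
\item A deterministic algorithm with no parameters has regret $O(\sqrt{T(1+P)\ln(NT)})$ for all valid metrics and all competitors at once (Section~\ref{sec:alg}). The discrete metric gives the usual shifting bound. Other metrics can give a polynomial improvement over the actual regret of AdaNormalHedge.TV.
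\item The same bound holds, up to logarithmic factors, for an algorithm whose space and time per round are nearly linear in $N$ (Section~\ref{sec:fast}). This algorithm never computes a distance between two experts.
\end{enumerate}

Both results follow from a bound that involves no metric. It compares the competitor's experts with each other only around the time they are used. It therefore also covers experts that are close only on average, such as classifiers that rarely disagree. Section~\ref{sec:general} extends the results to arbitrary time-varying competitors. Section~\ref{sec:price} gives matching lower bounds and determines the minimax regret for paths that are rougher than those of bounded length.

\paragraph{Related work.}
Second-order and quantile bounds (Koolen and van Erven, 2015; Chen et al., 2021; Freund et al., 2026) exploit an abundance of good experts, or their closeness to the player or to a reference prediction. They do not price a switch by the similarity of its endpoints. Hidden structure among experts was studied for fixed competitors by Gofer et al.\ (2013), Hazan et al.\ (2016) and Cohen and Mannor (2017). The last of these uses the same hindsight metric as we do and obtains bounds polynomial in its covering number.

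For convex losses, Cutkosky (2020) gave path-length bounds on every interval. Wang, Zhao and Zhou (2026) showed that interval regret alone does not imply such bounds on curved domains. They and Wang, Yang et al.\ (2026) give reductions that recover the path-length rate by using the known Euclidean geometry.

Our analysis is a form of chaining. Earlier chaining algorithms are built on nets constructed in advance (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). Chains that depend on the realized sequence appear in the minimax analyses of Block et al.\ (2021) and Ashkezari and Ben-David (2026). Such arguments suggest that a hidden geometry can be exploited statistically, but they give no efficient procedure for a class of $N^T$ sequences.

We also borrow several tools. These are sleeping experts (Freund et al., 1997), dyadic time intervals (Daniely et al., 2015), the Prod inequality (Cesa-Bianchi et al., 2007), and its use relative to a baseline expert (Even-Dar et al., 2008; Sani et al., 2014). Estimating a kernel by random partitions is familiar from Rahimi and Recht (2007), Balog et al.\ (2016) and Charikar and Siminelakis (2017).

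\section{The Expert Problem and AdaNormalHedge}\label{sec:setup}
There are $N\ge2$ experts. On round $t$ the player announces a distribution $\bp_t$, the adversary reveals $\bl_t\in[0,1]^N$, and the player pays $\hl_t=\bp_t\cdot\bl_t$. The adversary may see $\bp_t$ and all random choices the player has made so far. Write $r_{t,i}=\hl_t-\ell_{t,i}$. A \emph{competitor} on an interval $U=[t_1,t_2]$ is a sequence of experts $\bi=(i_t)_{t\in U}$, and the regret to it is $R_U(\bi)=\sum_{t\in U}r_{t,i_t}$.

We allow a metric to vanish on distinct experts. A metric $\rho$ is \emph{valid on $U$} if $|\ell_{t,i}-\ell_{t,j}|\le\rho(i,j)$ for all $t\in U$ and all $i,j$. This places no restriction on the losses, since $\max_{t\in U}|\ell_{t,i}-\ell_{t,j}|$ is always a valid metric. The path length of $\bi$ and, for $\alpha\ge1$, its $\alpha$-variation are
\[
P=\sum_{t=t_1}^{t_2-1}\rho(i_t,i_{t+1}),\qquad
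P_\alpha=\max_{t_1\le s_0<\dots<s_m\le t_2}\ \sum_{l=1}^m\rho(i_{s_{l-1}},i_{s_l})^\alpha .
\]
The triangle inequality gives $P_1=P$.

We use AdaNormalHedge as a subroutine. Let
\[
\Phi(R,C)=\exp\Big(\frac{[R]_+^2}{3C}\Big),\qquad w(R,C)=\tfrac12\big(\Phi(R+1,C+1)-\Phi(R-1,C+1)\big).
\]
For a sleeping expert $e$, let $R_e$ and $C_e$ be the sums of $r_{s,e}$ and $|r_{s,e}|$ over the past rounds on which $e$ was awake. Given a prior $\bq$, AdaNormalHedge weights the awake experts in proportion to $q_e\,w(R_e,C_e)$.

\begin{fact}[Luo and Schapire, 2015, Theorems 1 and 3]\label{fact:anh}
After $t$ rounds, if $\bu$ is uniform on a subset of the sleeping experts, then
\[
\sum_e u_eR_e\le\sqrt{3\Big(\sum_e u_eC_e\Big)\Big(\sum_e u_e\ln\frac{u_e}{q_e}+\ln B_t+1\Big)},\qquad B_t=\tfrac52+\tfrac32\ln(1+t).
\]
\end{fact}
Scaling $\bq$ does not affect the predictions, so we may normalize it over the experts that have appeared by round $t$. AdaNormalHedge.TV is the instance in which a copy of each expert wakes up on each round $\tau$, with prior weight proportional to $1/\tau^2$, and stays awake.

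\paragraph{Notation.}
A \emph{block} is an interval $[am,(a+1)m-1]$, where $a\ge1$ is an integer and $m\in\{1,2,4,\dots\}$. Round $t$ lies in $1+\lfloor\log_2t\rfloor$ blocks, and every block satisfies $|I|\le\min I$. The maximal blocks inside any interval partition it, and at most two of them have any given length. We set $\pi_I=(\min I)^{-2}$, so that $\sum_I\pi_I<3$.

Let $\Lambda_t=\ln(2Nt/\delta)$. For the deterministic algorithm $\delta=1$, and in Section~\ref{sec:fast} it is the failure probability. When $U=[t_1,t_2]$ is fixed, we write $n=|U|$ and $\Lambda=\Lambda_{t_2}>1$. Constants in $O(\cdot)$ are absolute. Running times count arithmetic operations and evaluations of $\exp$ and $\ln$.

\section{A New Algorithm: RelayHedge}\label{sec:alg}
Suppose first that the metric is known. At resolution $\omega$, a path of length $P$ makes about $P/\omega$ moves. If a coarser learner has already located the path to within $2\omega$, the remaining choice is among experts whose losses differ by $O(\omega)$. Making that choice should cost about $\omega\sqrt{T(P/\omega)\Lambda}$. Over $\omega=1,\frac12,\frac14,\dots$ these costs sum to $O(\sqrt{TP\Lambda})$. Without the metric, we do not know which experts belong together, and experts that look alike now may separate later.

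RelayHedge lets every expert $x$ act as a center at every scale $k$. It maintains a distribution $\by_{t,k}(x)$ that tries to improve on $x$ while keeping its losses close to those of $x$. At layer $0$, $\by_{t,0}(x)$ is the point mass on $x$. At layer $k\ge1$, the center passes its weight on to the layer below:
\begin{equation}\label{eq:y}
\by_{t,k}(x)=\sum_{j=1}^N G_{t,k}(x,j)\,\by_{t,k-1}(j),
\end{equation}
where $G_{t,k}$ is a stochastic matrix defined below. Layer $0$ is always \emph{active}, and layer $k\ge1$ is active on rounds $t\ge4^{k-1}$. Since $4^{k-1}$ is a power of two, a layer is active either on all of a block or on none of it.

Layer $k$ has learning rate $\eta_k=2^{-k-1}$ and is scored by the \emph{surrogate loss}
\begin{equation}\label{eq:f}
f_{t,k}(x)=\ell_{t,x}-\frac1{\eta_k}\ln\Big(1+\eta_k\big(\ell_{t,x}-\by_{t,k}(x)\cdot\bl_t\big)\Big).
\end{equation}
We have $f_{t,0}(x)=\ell_{t,x}$ and $f_{t,k}(x)\ge\by_{t,k}(x)\cdot\bl_t$. The excess over the true loss is about $\frac{\eta_k}2(\ell_{t,x}-\by_{t,k}(x)\cdot\bl_t)^2$, a penalty for straying from the center. For each block $I$ on which layer $k$ is active, let $F^t_{I,k}(x)=\sum_{s\in I,\,s\le t}f_{s,k}(x)$. The similarity observed so far on $I$ is measured by the kernel
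\begin{equation}\label{eq:K}
K^t_{I,k}(x,j)=\exp\Big(-2\eta_k^2\sum_{s\in I,\,s\le t}(\ell_{s,x}-\ell_{s,j})^2\Big).
\end{equation}
We omit the superscript when $t\ge\max I$. The matrix $G_{t,k}$ is obtained by normalizing the rows of
\begin{equation}\label{eq:W}
W_{t,k}(x,j)=\frac1N\sum_{I\ni t}\pi_I\,K^{t-1}_{I,k}(x,j)\,\exp\Big(\eta_k\big(F^{t-1}_{I,k}(x)-F^{t-1}_{I,k-1}(j)\big)\Big).
\end{equation}
The block $\{t\}$ makes every entry positive. Finally, AdaNormalHedge combines all the distributions $\by_{t,k}(x)$. Algorithm~\ref{alg:relay} collects these steps. It uses $O(N^2\ln^2(2t))$ time and space on round $t$.

\begin{algorithm}[t]
\caption{RelayHedge}\label{alg:relay}
\begin{algorithmic}
\STATE {\bfseries Initialize:} AdaNormalHedge with a sleeping expert $(I,k,x)$ for each block $I$, each layer $k\ge0$ active on $I$, and each expert $x$. It is awake exactly on $I$ and has prior weight proportional to $\pi_I2^{-k}$.
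\FOR{$t=1,2,\dots$}
\STATE For the active layers $k=1,2,\dots$ in turn, define $G_{t,k}$ by \eqref{eq:W} and $\by_{t,k}$ by \eqref{eq:y}.
\STATE Obtain weights $\mu_t$ from AdaNormalHedge and predict $\bp_t=\sum_{I,k,x}\mu_t(I,k,x)\,\by_{t,k}(x)$.
\STATE Observe $\bl_t$ and report the loss $\by_{t,k}(x)\cdot\bl_t$ for each awake $(I,k,x)$.
\STATE Update $F$ and $K$ using \eqref{eq:f} and \eqref{eq:K}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To state the guarantee, fix a competitor $\bi$ on $U$. For a block $I\subseteq U$, define
\[
D_I=\sum_{t\in I}\max_{s,s'\in I}|\ell_{t,i_s}-\ell_{t,i_{s'}}|,\qquad
Q_I=\sum_{t\in I}\max_{s,s'\in I}(\ell_{t,i_s}-\ell_{t,i_{s'}})^2 .
\]
These measure how much the experts used during $I$ differ during $I$. Clearly $Q_I\le D_I\le|I|$. We call $I$ \emph{heavy} if $D_I>\Lambda$.

\begin{theorem}\label{thm:main}
For every interval $U$ and every competitor $\bi$ on $U$, RelayHedge satisfies
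\begin{equation}\label{eq:main}
R_U(\bi)\le35\sqrt{n\Lambda}+96\sum_{\text{\rm heavy }I\subseteq U}\sqrt{\Lambda\max\{\Lambda,Q_I\}}.
\end{equation}
\end{theorem}

The proof is sketched at the end of this section and given in Appendix~\ref{app:main}. The next theorem, proved in Appendix~\ref{app:impl}, translates \eqref{eq:main} into path lengths.

\begin{theorem}\label{thm:impl}
RelayHedge has the following guarantees.
\begin{enumerate}
\item Simultaneously for all intervals $U$, all competitors $\bi$ on $U$ and all metrics valid on $U$,
\begin{equation}\label{eq:path}
R_U(\bi)=O\big(\sqrt{n(1+P)\Lambda}\big).
\end{equation}
More generally, for all $\alpha\ge1$,
\begin{equation}\label{eq:alpha}
R_U(\bi)=O\Big(\sqrt{n\Lambda}+n^{\frac{\alpha}{\alpha+1}}(P_\alpha\Lambda)^{\frac1{\alpha+1}}\Big).
\end{equation}
\item Suppose the losses are random, and a fixed metric $\rho$ satisfies only $\E|\ell_{t,i}-\ell_{t,j}|\le\rho(i,j)$ for all $t\in U$ and all $i,j$. Then for every competitor fixed in advance,
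\begin{equation}\label{eq:stoch}
\E[R_U(\bi)]\le35\sqrt{n\Lambda}+96\sqrt{nP\Lambda}\,\log_2n .
\end{equation}
\end{enumerate}
\end{theorem}

Part 2 is useful for zero-one losses, where a single disagreement puts two experts at distance at least $1$ in every valid metric. Let the experts be classifiers, and draw the examples from a fixed unknown distribution. The labels may be chosen adversarially. The hypothesis of part 2 holds when $\rho(i,j)$ is the probability that classifiers $i$ and $j$ disagree. Against any fixed sequence of classifiers that drifts by at most $\Delta$ per round, the expected excess error rate is therefore $O(\sqrt{\Lambda/T}+\sqrt{\Delta\Lambda}\,\ln T)$. Up to logarithmic factors, this is the $\sqrt\Delta$ rate that Helmbold and Long (1994) obtained when the drifting classifier labels every example correctly.

RelayHedge also keeps the first-order guarantee of AdaNormalHedge, because layer $0$ consists of the original experts. Applying \eqref{eq:top} of Appendix~\ref{app:main} to the maximal blocks of $U$, and then the Cauchy--Schwarz inequality, gives
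\[
\sum_{t\in U}r_{t,i}\le\sqrt{30\Lambda\log_2(2n)\textstyle\sum_{t\in U}|r_{t,i}|}\qquad\text{for every expert }i.
\]
Luo and Schapire derive their small-loss and stochastic shifting bounds from a guarantee of this form, so those bounds carry over up to logarithmic factors.

\paragraph{Comparison to AdaNormalHedge.TV.}
A path of length $P$ can be followed to within $\epsilon$ using at most $P/\epsilon$ switches. A shifting bound therefore gives regret $O(\sqrt{T(1+P/\epsilon)\Lambda}+\epsilon T)$. For the best $\epsilon$ this is $O(\sqrt{T\Lambda}+T^{2/3}(P\Lambda)^{1/3})$. The exponent $2/3$ cannot be improved by a better analysis of AdaNormalHedge.TV (Appendix~\ref{app:anh}).

\begin{theorem}\label{thm:anh}
Let $T=m^3$ for an integer $m\ge16$. There are a loss sequence with $N=T^{O(1)}$ experts, a valid metric, and a competitor with $P\le1$ to which AdaNormalHedge.TV has regret at least $T^{2/3}/8$.
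\end{theorem}

On the same sequence, the regret of RelayHedge to this competitor is $O(\sqrt{T\ln T})$. In the construction, each useful expert is slightly better than its neighbors for a short time. The advantage is clear when the expert is compared with a neighbor. It is hidden by much larger fluctuations when the expert is compared with the player.

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
The loss of $\by_{t,k-1}(j)$ differs from that of $x$ for two reasons: $j$ differs from $x$, and the lower layer strays from $j$. The kernel pays for the variance caused by the first. The surrogate loss of the lower layer pays for the variance caused by the second, because that layer has twice the learning rate. As a result, the total weight in each row of \eqref{eq:W} stays bounded. It follows that, on any block, center $x$ at layer $k$ is within $O(2^k\Lambda)$ of every sufficiently similar center at layer $k-1$.

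Now arrange the blocks in a binary tree. For each $k$, prune the tree at the blocks where the competitor's experts are similar enough for layer $k$. These prunings are nested, and the surrogate losses telescope from the coarsest to the finest. Each heavy block pays a geometric sum over the layers at which it is split.

\section{Random Partitions and Near-Linear Time}\label{sec:fast}
The kernel is the only part of \eqref{eq:W} that does not factor into a function of $x$ and a function of $j$. We replace it by a random kernel that can be applied to a vector quickly.

Fix $\delta\in(0,1)$. For each block $I$ and each layer $k\ge1$ active on $I$, keep $M_I=\lceil18\Lambda_{\min I}\rceil$ partitions of the experts. When $I$ begins, each partition has a single cell. After seeing $\bl_t$ on a round $t\in I$, update each partition independently as follows:
\begin{quote}
With probability $2\eta_k^2$, draw $\theta$ uniformly from $[0,1]$ and split every cell according to whether $\ell_{t,j}\le\theta$. Otherwise do nothing.
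\end{quote}
Let $K^t_{I,k}(x,j)$ be the fraction of these partitions in which $x$ and $j$ share a cell after round $t$, and let it be $1$ before $I$ begins. We call Algorithm~\ref{alg:relay} with this kernel RelayHedge.RP, for ``random partitions''.

\begin{theorem}\label{thm:fast}
RelayHedge.RP uses $O(N\Lambda_t\ln^2(2t))$ time and space on round $t$. Against any adaptive adversary, with probability at least $1-\delta$, all intervals $U$ and all competitors $\bi$ on $U$ satisfy
\begin{equation}\label{eq:fast}
R_U(\bi)\le35\sqrt{n\Lambda}+96\Lambda\sum_{\text{\rm heavy }I\subseteq U}\sqrt{D_I}.
\end{equation}
On this event, \eqref{eq:alpha} holds with its second term multiplied by $\sqrt\Lambda\log_2n$. In particular, for every metric valid on $U$,
\[
R_U(\bi)=O\big(\sqrt{n\Lambda}+\sqrt{nP}\,\Lambda\ln n\big).
\]
\end{theorem}

The proof is in Appendices~\ref{app:main} and~\ref{app:impl}. It does not require the random kernel to approximate \eqref{eq:K}, and uses only two properties. First, dissimilar experts are separated fast enough that the row weights form a supermartingale. Second, every similar pair stays together in at least one partition. The thresholds are drawn after the losses are revealed, so both properties hold even when the adversary sees the partitions.

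A random threshold separates two experts with probability proportional to $|\ell_{t,x}-\ell_{t,j}|$ rather than its square. This is why $D_I$ replaces $Q_I$. For path lengths the change is mild: every block length now contributes about $\sqrt{nP}$, where before the contributions decayed geometrically. Table~\ref{tab} compares the resulting guarantees.

\begin{table}[t]
\caption{Regret to a competitor of path length $P\ge1$, omitting constants}\label{tab}
\begin{center}\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Regret & Time per round & Needs the metric?\\\hline
RelayHedge & $\sqrt{TP\Lambda}$ & $N^2\ln^2T$ & No\\\hline
RelayHedge.RP & $\sqrt{TP}\,\Lambda\ln T$ & $N\Lambda\ln^2T$ & No\\\hline
AdaNormalHedge.TV & $T^{2/3}(P\Lambda)^{1/3}$ & $NT$ & No\\\hline
AdaNormalHedge.TV, streaming version & $T^{2/3}(P\Lambda\ln T)^{1/3}$ & $N\ln T$ & No\\\hline
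Hedge on nets of paths (Appendix~\ref{app:price}) & $\sqrt{TP\Lambda}$ & exponential & Yes\\\hline
\end{tabular}
\end{center}
\end{table}

\section{General Time-Varying Competitors}\label{sec:general}
Now let the competitor be any sequence $\bu_1,\dots,\bu_T\in\mathbb R_+^N$, with $\bu_0={\bf0}$. Write $R(\bu_{1:T})=\sum_{t,i}u_{t,i}r_{t,i}$ and $\|\bu_{1:T}\|=\sum_t\|\bu_t\|_1$. Cesa-Bianchi et al.\ (2012) and Luo and Schapire (2015) measure its movement by $V(\bu_{1:T})=\sum_{t,i}[u_{t,i}-u_{t-1,i}]_+$. This charges $1$ for each unit of mass that arrives at an expert, wherever it comes from.

We instead charge $\rho(i,j)$ for moving a unit from $i$ to $j$, and $1$ only for creating a unit. Define
\[
d_\rho(\bu,\bv)=\min_\gamma\Big\{\sum_{i,j}\gamma_{ij}\rho(i,j)+\|\bv\|_1-\sum_{i,j}\gamma_{ij}\Big\},\qquad
V_\rho(\bu_{1:T})=\sum_{t=1}^Td_\rho(\bu_{t-1},\bu_t).
\]
The minimum is over nonnegative matrices with row sums at most $\bu$ and column sums at most $\bv$. Taking $\gamma$ diagonal with $\gamma_{ii}=\min\{u_i,v_i\}$ shows that $V_\rho\le V$ for every metric. For a sequence of distributions, $V_\rho$ is at most $1$ plus the path length in earth mover's distance.

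\begin{theorem}\label{thm:general}
Fix a metric $\rho$. Suppose that $R_U(\bi)\le A\sqrt{|U|(1+P)}$ for all intervals $U\subseteq[1,T]$ and all competitors $\bi$ on $U$. Then for all $\bu_{1:T}$,
\[
R(\bu_{1:T})\le A\sqrt{V_\rho(\bu_{1:T})\,\|\bu_{1:T}\|}.
\]
Hence this bound holds for every metric valid on $[1,T]$, with $A=O(\sqrt{\ln(NT)})$ for RelayHedge and, with probability at least $1-\delta$, with $A=O(\Lambda_T\ln(2T))$ for RelayHedge.RP.
\end{theorem}

The proof (Appendix~\ref{app:general}) follows the idea of Luo and Schapire's Theorem 4. They decompose the competitor into constant pieces, and we decompose it into paths. The gain can be large: a point mass moving in steps of length $1/T$ has $V=T$ but $V_\rho\le2$.

\section{The Price of Not Knowing the Metric}\label{sec:price}
In the worst case over metrics, being told the metric would not improve \eqref{eq:path} beyond the logarithm. Indeed, under the discrete metric $P$ counts switches, and the usual lower bound of order $\sqrt{T(1+P)\ln N}$ applies. For $\alpha>1$ the situation changes.

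\begin{theorem}\label{thm:price}
Let $T\ge2$, $N\ge T^2$ and $1\le v\le T/\log_2N$.
\begin{enumerate}
\item For every $\alpha\ge1$, an adversary can force any player to have total loss at least
\[
\tfrac1{32}\,T^{\frac\alpha{\alpha+1}}(v\log_2N)^{\frac1{\alpha+1}},
\]
while some competitor has zero loss and has $P_\alpha\le v$ in a valid metric.
\item Let $1\le\alpha<2$. A player who is given $T$, $v$, $\alpha$ and a valid metric in advance can ensure regret at most $c_\alpha\sqrt{Tv\ln N}$ to all competitors with $P_\alpha\le v$. Here $c_\alpha$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. Part 2 is standard chaining and is included for comparison. In the stated range of parameters, part 1 matches \eqref{eq:alpha}. Thus RelayHedge is minimax optimal up to an absolute constant for all $\alpha\ge1$ at once. Hiding the metric costs at most a constant factor at $\alpha=1$, and a power of $T$ for each $1<\alpha<2$ and fixed $v$. Since the competitor in part 1 has zero loss, the factor $n$ in \eqref{eq:path} also cannot be replaced by the competitor's loss.

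We do not know whether near-linear time is possible without randomization, or without the extra logarithmic factors of Theorem~\ref{thm:fast}.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.
\item M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. Roy and Y. W. Teh. The Mondrian kernel. \emph{UAI}, 2016.
\item A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. \emph{COLT}, 2021.
\item N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\item N. Cesa-Bianchi, P. Gaillard, G. Lugosi and G. Stoltz. Mirror descent meets fixed share (and feels no regret). \emph{NIPS}, 2012.
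\item N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Annals of Statistics}, 1999.
\item N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\item N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\item M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. \emph{FOCS}, 2017.
\item K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. \emph{NIPS}, 2009.
\item L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. \emph{COLT}, 2021.
\item A. Cohen and S. Mannor. Online learning with many experts. arXiv:1702.07870, 2017.
\item A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
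\item A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\item E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
\item Y. Freund, N. Harvey, V. Portella, Y. Qi and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.
\item Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
\item P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\item E. Gofer, N. Cesa-Bianchi, C. Gentile and Y. Mansour. Regret minimization for branching experts. \emph{COLT}, 2013.
\item E. Hazan, T. Koren, R. Livni and Y. Mansour. Online learning with low rank experts. \emph{COLT}, 2016.
\item D. Helmbold and P. Long. Tracking drifting concepts by minimizing disagreements. \emph{Machine Learning}, 1994.
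\item M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
\item W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\item H. Luo and R. Schapire. Achieving all with no parameters: Adaptive NormalHedge. arXiv:1502.05934; also \emph{COLT}, 2015.
\item A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\item A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. \emph{NIPS}, 2014.
\item Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\item Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\item L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
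\item M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{list}}

\appendix
\section{Complete proofs of Theorem~\ref{thm:main} and of Eq.~\eqref{eq:fast}}\label{app:main}
We analyze both algorithms together. Let $\F_t$ contain everything up to and including $\bl_t$, but not the random splits of round $t$. All matrices $G_{t,k}$ and surrogate losses $f_{t,k}$ are $\F_t$-measurable. For $t\in I$, both kernels satisfy
\begin{equation}\label{eq:decay}
\E\big[K^t_{I,k}(x,j)\mid\F_t\big]\le K^{t-1}_{I,k}(x,j)\,e^{-2\eta_k^2(\ell_{t,x}-\ell_{t,j})^2}.
\end{equation}
For the kernel \eqref{eq:K} this is an equality. For random partitions the left side equals $K^{t-1}_{I,k}(x,j)(1-2\eta_k^2|\ell_{t,x}-\ell_{t,j}|)$, and \eqref{eq:decay} follows because $|\ell_{t,x}-\ell_{t,j}|\le1$.

The first lemma is the one-round inequality that lets the layers be stacked.

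\begin{lemma}\label{lem:step}
For every round $t$, active layer $k\ge1$ and expert $x$,
\[
\sum_jG_{t,k}(x,j)\exp\Big(\eta_k\big(f_{t,k}(x)-f_{t,k-1}(j)\big)-2\eta_k^2(\ell_{t,x}-\ell_{t,j})^2\Big)\le1.
\]
\end{lemma}
\begin{proof}
Put $a_j=\eta_k(\ell_{t,x}-\ell_{t,j})$ and $b_j=\eta_k(\ell_{t,j}-\by_{t,k-1}(j)\cdot\bl_t)$. Both lie in $[-\frac14,\frac14]$. Let $c=\sum_jG_{t,k}(x,j)(a_j+b_j)$. By \eqref{eq:y}, \eqref{eq:f} and $\eta_{k-1}=2\eta_k$,
\[
\eta_kf_{t,k}(x)=\eta_k\ell_{t,x}-\ln(1+c),\qquad
\eta_kf_{t,k-1}(j)=\eta_k\ell_{t,j}-\tfrac12\ln(1+2b_j).
\]
The $j$-th exponential in the statement therefore equals
\[
\frac{e^{a_j-2a_j^2}\sqrt{1+2b_j}}{1+c}\le\frac{\sqrt{(1+2a_j)(1+2b_j)}}{1+c}\le\frac{1+a_j+b_j}{1+c}.
\]
The first step applies $e^{z-z^2}\le1+z$, valid for $z\ge-\frac12$, with $z=2a_j$. The second is the AM--GM inequality. The last expression averages to $1$ under $G_{t,k}(x,\cdot)$.
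\end{proof}

The second lemma compares adjacent layers. Given $t_2$ and a block $J\subseteq[1,t_2]$, say that $x$ and $j$ are \emph{$k$-close on $J$} if
\[
\sum_{t\in J}(\ell_{t,x}-\ell_{t,j})^2\le4^k\Lambda\quad\text{(for RelayHedge)},\qquad
\sum_{t\in J}|\ell_{t,x}-\ell_{t,j}|\le4^k\quad\text{(for RelayHedge.RP)}.
\]

\begin{lemma}\label{lem:link}
The following holds always for RelayHedge, and with probability at least $1-\delta$ for RelayHedge.RP. For all $t_2$, all blocks $J\subseteq[1,t_2]$, all layers $k\ge1$ active on $J$, and all $x,j$ that are $k$-close on $J$,
\[
F_{J,k}(x)\le F_{J,k-1}(j)+12\cdot2^k\Lambda.
\]
\end{lemma}
\begin{proof}
Fix $k$ and $x$, and define the potential
\[
Z_t=\frac1N\sum_I\sum_j\pi_I\,K^t_{I,k}(x,j)\exp\Big(\eta_k\big(F^t_{I,k}(x)-F^t_{I,k-1}(j)\big)\Big).
\]
Here $I$ ranges over all blocks, past and future, on which layer $k$ is active. We have $Z_0<3$. On round $t$ only the terms with $I\ni t$ change. Before that round they sum to $\sum_jW_{t,k}(x,j)$. By \eqref{eq:decay} and Lemma~\ref{lem:step}, the conditional expectation of their new sum is no larger. Hence $\E[Z_t\mid\F_t]\le Z_{t-1}$.

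Let $b=\max J$. If $K_{J,k}(x,j)>0$, then keeping a single term of $Z_b$ gives
\begin{equation}\label{eq:oneterm}
\eta_k\big(F_{J,k}(x)-F_{J,k-1}(j)\big)\le\ln\frac{Nb^2Z_b}{K_{J,k}(x,j)}.
\end{equation}
Since $1/\eta_k=2\cdot2^k$, it suffices to bound the right side by $6\Lambda$.

For RelayHedge, $Z_b<3$, and closeness gives $K_{J,k}(x,j)\ge e^{-\Lambda/2}$. The right side of \eqref{eq:oneterm} is then at most $\ln(3Nb^2)+\Lambda/2\le\frac52\Lambda$.

For RelayHedge.RP, $Z_t$ is a nonnegative supermartingale. By Ville's maximal inequality, it ever exceeds $6N2^k/\delta$ with probability at most $\delta2^{-k}/(2N)$. Summing over $x$ and $k\ge1$ gives total failure probability at most $\delta/2$. A layer active on round $b$ has $2^k\le2b$, so outside this failure event $Z_b\le12Nb/\delta$.

It remains to bound the kernel from below. Fix $J,k,x,j$, and put $a=\min J$ and $M=M_J$. Let $X_t$ be the number of partitions that draw, on round $t$, a threshold separating $\ell_{t,x}$ from $\ell_{t,j}$. Given $\F_t$, it is binomial with parameters $M$ and $h_t=\frac124^{-k}|\ell_{t,x}-\ell_{t,j}|$. Thus $\E[2^{X_t}\mid\F_t]\le e^{Mh_t}$, and iterating gives
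\[
\E\prod_{t\in J}2^{X_t}e^{-Mh_t}\le1.
\]
If $x,j$ are $k$-close on $J$, then $\sum_{t\in J}h_t\le\frac12$. If $K_{J,k}(x,j)=0$, then $\sum_{t\in J}X_t\ge M$. By Markov's inequality, both happen with probability at most
\[
(\sqrt e/2)^M\le e^{-M/6}\le\big(\delta/(2Na)\big)^3.
\]
There are at most $N^2$ pairs and at most $a$ layers $k\ge1$ active on $J$. The total failure probability over all blocks is therefore at most $\sum_J\delta\pi_J/16<\delta/2$.

Outside the two failure events, every close pair has $K_{J,k}(x,j)\ge1/M$. Since $M\le19\Lambda\le e^{3\Lambda}$, the right side of \eqref{eq:oneterm} is at most $\ln(12N^2b^3/\delta)+\ln M\le6\Lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main} and \eqref{eq:fast}]
Work on the event of Lemma~\ref{lem:link}, and fix $U$ and $\bi$.

\emph{The top level.} The prior weights $\pi_I2^{-k}$ of the sleeping experts sum to less than $6N$. For $I\subseteq U$, the normalized prior of $(I,k,x)$ is therefore at least $1/(12Nt_2^3)\ge e^{-3\Lambda}$. Also $\ln B_{t_2}+1\le2\Lambda$. Fact~\ref{fact:anh} gives
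\begin{equation}\label{eq:top}
\sum_{t\in I}\big(\hl_t-\by_{t,k}(x)\cdot\bl_t\big)\le\sqrt{15\Lambda\textstyle\sum_{t\in I}|\hl_t-\by_{t,k}(x)\cdot\bl_t|}\le4\sqrt{|I|\Lambda}.
\end{equation}

\emph{Ranks.} For a block $I\subseteq U$, let $\sigma_I=\sqrt{Q_I/\Lambda}$ for RelayHedge and $\sigma_I=\sqrt{D_I}$ for RelayHedge.RP. If $I$ is heavy, its \emph{rank} $\kappa(I)$ is the least $k\ge1$ with $2^k\ge\sigma_I$. Otherwise its rank is $0$. The rank is nondecreasing under inclusion, and singletons have rank $0$. A heavy block satisfies
\begin{equation}\label{eq:rank}
2^{\kappa(I)}\le2\max\{1,\sigma_I\}.
\end{equation}
Since $\sigma_I^2\le|I|\le\min I$, this implies that all layers up to $\kappa(I)$ are active on $I$.

\emph{Telescoping.} Fix a maximal block $I_0\subseteq U$ and let $\kappa_0$ be its rank. For $0\le k\le\kappa_0$, let $\Pc_k$ be the partition of $I_0$ into its maximal sub-blocks of rank at most $k$. Then $\Pc_{k-1}$ refines $\Pc_k$, and $\Pc_{\kappa_0}=\{I_0\}$. Represent each block by the expert $x_I=i_{\min I}$, and put
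\[
A_k=\sum_{I\in\Pc_k}F_{I,k}(x_I).
\]
Let $J\in\Pc_{k-1}$ be contained in $I\in\Pc_k$. If $I$ is not heavy, then $J=I$ and $x_J=x_I$. If $I$ is heavy, then $\sigma_I\le2^k$, and the competitor uses both $x_I$ and $x_J$ during $I$. In either case $x_I$ and $x_J$ are $k$-close on $J$. Since $F$ is additive over blocks, Lemma~\ref{lem:link} gives
\[
A_k\le A_{k-1}+12\cdot2^k\Lambda\,|\Pc_{k-1}|.
\]
At the bottom, $f_{t,0}(x)=\ell_{t,x}$ gives $A_0\le\sum_{t\in I_0}\ell_{t,i_t}+\sum_{J\in\Pc_0}D_J$. At the top, the surrogate loss dominates the true loss, so \eqref{eq:top} gives $\sum_{t\in I_0}\hl_t\le A_{\kappa_0}+4\sqrt{|I_0|\Lambda}$. Together,
\begin{equation}\label{eq:tele}
R_{I_0}(\bi)\le4\sqrt{|I_0|\Lambda}+\sum_{J\in\Pc_0}D_J+12\Lambda\sum_{k=1}^{\kappa_0}2^k|\Pc_{k-1}|.
\end{equation}

\emph{Counting.} If $\kappa_0=0$, the last two terms of \eqref{eq:tele} reduce to $D_{I_0}\le\min\{\Lambda,|I_0|\}\le\sqrt{|I_0|\Lambda}$. Otherwise, for $1\le k\le\kappa_0$, let $\nu_k\ge1$ be the number of sub-blocks of $I_0$ with rank at least $k$. These are the internal nodes of a full binary tree whose leaves are $\Pc_{k-1}$. Hence $|\Pc_{k-1}|=\nu_k+1\le2\nu_k$. Each $J\in\Pc_0$ has $D_J\le\Lambda$, so the last two terms of \eqref{eq:tele} are at most
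\[
2\Lambda\nu_1+24\Lambda\sum_{k=1}^{\kappa_0}2^k\nu_k
=\Lambda\sum_{\text{heavy }I\subseteq I_0}\Big(2+24\big(2^{\kappa(I)+1}-2\big)\Big)
\le96\Lambda\sum_{\text{heavy }I\subseteq I_0}\max\{1,\sigma_I\},
\]
where the last step uses \eqref{eq:rank}.

Finally, sum over the maximal blocks of $U$. At most two have any given length, so $\sum\sqrt{|I_0|}\le2\sqrt n/(1-2^{-1/2})\le7\sqrt n$. We obtain
\[
R_U(\bi)\le35\sqrt{n\Lambda}+96\Lambda\sum_{\text{heavy }I\subseteq U}\max\{1,\sigma_I\}.
\]
For RelayHedge this is \eqref{eq:main}. For RelayHedge.RP it is \eqref{eq:fast}, since heavy blocks have $D_I>1$.
\end{proof}

\paragraph{Running time of RelayHedge.RP.}
Store each partition as an array of cell labels, so that a split takes $O(N)$ time. Let $H_{I,k,c}$ be the zero-one matrix indicating which pairs share a cell in the $c$-th partition. It can be applied to a vector in $O(N)$ time by summing within cells. By \eqref{eq:W},
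\[
W_{t,k}=\sum_{I\ni t}\sum_{c=1}^{M_I}\frac{\pi_I}{NM_I}\,\mathrm{diag}\big(e^{\eta_kF^{t-1}_{I,k}}\big)\,H_{I,k,c}\,\mathrm{diag}\big(e^{-\eta_kF^{t-1}_{I,k-1}}\big),
\]
and $G_{t,k}=\mathrm{diag}(W_{t,k}{\bf1})^{-1}W_{t,k}$. So $G_{t,k}$ and its transpose can be applied in $O(N\Lambda_t\ln(2t))$ time.

The distributions $\by_{t,k}(x)$ are never formed. Their losses are the coordinates of $G_{t,k}\cdots G_{t,1}\bl_t$. If $\bv_k$ has coordinates $\sum_I\mu_t(I,k,x)$, then
\[
\bp_t=\bv_0+G_{t,1}^\top\big(\bv_1+G_{t,2}^\top(\bv_2+\cdots)\big).
\]
Each of the $O(\ln(2t))$ active layers thus needs a constant number of matrix--vector products. AdaNormalHedge has $O(N\ln^2(2t))$ awake experts, and all data for a block are discarded when it ends. This proves the time and space bounds of Theorem~\ref{thm:fast}.

\section{Proof of Theorem~\ref{thm:impl} and the rest of Theorem~\ref{thm:fast}}\label{app:impl}
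\begin{proof}
Let $\rho$ be valid on $U$ and put $\omega_I=\min\{1,\max_{s,s'\in I}\rho(i_s,i_{s'})\}$. Then $D_I\le|I|\omega_I$ and $Q_I\le|I|\omega_I^2$. If $P_\alpha=0$ there are no heavy blocks, so assume $P_\alpha>0$. Set
\[
\epsilon=(P_\alpha\Lambda/n)^{1/(\alpha+1)},
\]
so that the second term of \eqref{eq:alpha} is $n\epsilon$.

Fix a length $m$. Let $\mathcal H_m$ be the set of heavy blocks of that length in $U$, and let $z=m\epsilon/\Lambda$. These blocks are disjoint, so $|\mathcal H_m|\le n/m$. Choosing in each of them two rounds that attain the maximum in $\omega_I$ shows that
\[
\sum_{I\in\mathcal H_m}\omega_I^\alpha\le P_\alpha=\frac nm\,z\epsilon^\alpha .
\]
Each $I\in\mathcal H_m$ also has $\omega_I>\Lambda/m=\epsilon/z$. We claim that
\begin{equation}\label{eq:counts}
|\mathcal H_m|\le\frac nm\min\{1,z^2\},\qquad\sum_{I\in\mathcal H_m}\omega_I\le\frac nm\min\{1,\epsilon z\}.
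\end{equation}
Both left sides are at most $n/m$. If $z\le1$, then $|\mathcal H_m|\le(z/\epsilon)^\alpha P_\alpha=\frac nmz^{\alpha+1}$ and $\sum\omega_I\le(z/\epsilon)^{\alpha-1}P_\alpha=\frac nm\epsilon z^\alpha$. If $z>1$, H\"older's inequality gives $\sum\omega_I\le(n/m)^{1-1/\alpha}P_\alpha^{1/\alpha}=\frac nm\epsilon z^{1/\alpha}$. Since $\alpha\ge1$, the claim follows.

The contribution of $\mathcal H_m$ to the sum in \eqref{eq:main} is therefore at most
\[
\Lambda|\mathcal H_m|+\sqrt{\Lambda m}\sum_{I\in\mathcal H_m}\omega_I
\le n\epsilon\Big(\min\{z,z^{-1}\}+\min\{(\epsilon z)^{1/2},(\epsilon z)^{-1/2}\}\Big).
\]
As $m$ runs over the powers of two, $z$ doubles at each step. The two minima then sum to at most $4$ and $7$, respectively. This proves \eqref{eq:alpha}, and \eqref{eq:path} is the case $\alpha=1$.

For RelayHedge.RP, the Cauchy--Schwarz inequality and \eqref{eq:counts} give
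\[
\Lambda\sum_{I\in\mathcal H_m}\sqrt{D_I}\le\Lambda\sqrt{\frac nm\cdot m\sum_{I\in\mathcal H_m}\omega_I}\le\Lambda n\sqrt{\frac{\epsilon z}m}=\sqrt\Lambda\,n\epsilon.
\]
Heavy blocks have at most $\log_2n$ distinct lengths. Substituting into \eqref{eq:fast} completes the proof of Theorem~\ref{thm:fast}.

For part 2 of Theorem~\ref{thm:impl}, each summand in \eqref{eq:main} is at most $\sqrt{\Lambda D_I}$. By the triangle inequality,
\[
D_I\le\sum_{s:\,s,s+1\in I}\ \sum_{t\in I}|\ell_{t,i_s}-\ell_{t,i_{s+1}}|.
\]
The competitor is fixed, so summing over all blocks of length $m$ in $U$ gives $\E\sum_{|I|=m}D_I\le mP$. The Cauchy--Schwarz and Jensen inequalities then give $\E\sum_{|I|=m}\sqrt{D_I}\le\sqrt{nP}$. Summing over the lengths $2\le m\le n$ proves \eqref{eq:stoch}.
\end{proof}

\section{Proof of Theorem~\ref{thm:anh}}\label{app:anh}
\begin{proof}
Divide time into $m$ segments of length $m^2$, and let $\epsilon=1/m$. There are two groups of experts, indexed by $\sigma=\pm1$. Each group has $M=12T^{14}$ \emph{ordinary} experts and $m$ \emph{special} ones, one per segment. Thus $N\le4M$.

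Let $b_t$ be the player's weight on group $+1$ minus its weight on group $-1$. Let $\xi_t$ be the sign of $b_t$, with $\xi_t=1$ if $b_t=0$. Every expert in group $\sigma$ has loss $\frac12+\frac14\sigma\xi_t$, except that the special expert of the current segment has loss smaller by $\epsilon$. The player is deterministic, so this defines a fixed loss sequence.

Let $g_t$ be the total weight on the two current special experts. Then $\hl_t=\frac12+\frac14|b_t|-\epsilon g_t$. Consider the two competitors that follow the current special expert within one group. In the metric $\max_t|\ell_{t,i}-\ell_{t,j}|$, each has $P=(m-1)\epsilon<1$. The average of the two instantaneous regrets is
\[
\tfrac14|b_t|+\epsilon(1-g_t)\ge0.
\]
It suffices to show that this sums to at least $m/8$ on each segment. That is immediate if the segment has at least $m$ rounds with $|b_t|>\frac12$. Assume it has fewer. We show that $g_t\le\frac12$ throughout the segment, which gives a sum of at least $m/2$.

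Fix a round $t$ in the segment, a starting round $\tau\le t$ and a group. Let $(R,C)$ be the statistics on $[\tau,t-1]$ of an ordinary expert in that group, and $(R',C')$ those of its current special expert. Let $y\le m^2$ be the number of rounds of $[\tau,t-1]$ that lie in the segment, and put $\Delta=y/m\le m$. Then $R'=R+\Delta$ and $C\le C'+\Delta$.

On a round of the segment with $|b_s|\le\frac12$, the instantaneous regret to the special expert has magnitude at least $\frac14-\frac18-\epsilon\ge\frac1{16}$. Hence $C'\ge(y-m)/16$, that is, $\Delta\le1+16C'/m$. Together with $\Delta\le m$ and $m\ge16$, this gives
\[
\Delta\le1+4\sqrt{C'},\qquad C\le2(C'+1).
\]

For $\tau<t$, apply Fact~\ref{fact:anh} to the uniform distribution on the $M$ copies of the group's ordinary experts that wake up at $\tau$. The relative entropy term is at most $\ln(8T^2)$, and $8eB_T\le T$ because $T\ge4096$. Therefore $R\le\sqrt{9C\ln T}$. This also holds for $\tau=t$, where $R=C=0$. Using $\ln T>8$,
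\[
[R'+1]_+\le\sqrt{18(C'+1)\ln T}+2+4\sqrt{C'}\le6\sqrt{(C'+1)\ln T}.
\]
It follows that $w(R',C')\le\frac12T^{12}$. Summing against $1/\tau^2$, each current special expert has unnormalized weight at most $T^{12}$. Every expert has unnormalized weight at least $w(0,0)/t^2\ge1/(6T^2)$, from its newest copy. Thus $g_t\le6T^{14}/M=\frac12$.

The two competitors therefore have average regret at least $m^2/8=T^{2/3}/8$, and one of them proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
Let $\gamma^t$ attain $d_\rho(\bu_{t-1},\bu_t)$, noting that $\gamma^1=0$, and put $\gamma^{T+1}=0$. Form an acyclic network with a source, a sink and nodes $(t,i)$. Send flow $\gamma^t_{ij}$ from $(t-1,i)$ to $(t,j)$. Send $u_{t,j}-\sum_i\gamma^t_{ij}$ from the source to $(t,j)$, and $u_{t,i}-\sum_j\gamma^{t+1}_{ij}$ from $(t,i)$ to the sink. All flows are nonnegative, and the flow into and out of $(t,i)$ is $u_{t,i}$.

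Decompose this flow into source--sink paths with weights $a_l>0$. Path $l$ is a competitor $\bi^l$ on an interval $U_l$, with some path length $P^l$. Counting the flow through each node gives
\[
R(\bu_{1:T})=\sum_la_lR_{U_l}(\bi^l),\qquad\sum_la_l|U_l|=\|\bu_{1:T}\|.
\]
Moreover, $\sum_la_l$ is the total mass created and $\sum_la_lP^l$ is the total transport cost. Hence $\sum_la_l(1+P^l)=V_\rho(\bu_{1:T})$. By the hypothesis and the Cauchy--Schwarz inequality,
\[
R(\bu_{1:T})\le A\sum_la_l\sqrt{|U_l|(1+P^l)}\le A\sqrt{\|\bu_{1:T}\|\,V_\rho(\bu_{1:T})}.
\]
The values of $A$ come from Theorems~\ref{thm:impl} and~\ref{thm:fast}.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
\begin{proof}
\emph{Part 1.} Let $s=\lfloor\log_2(N/T)\rfloor$, so that $s\ge\max\{1,\frac14\log_2N\}$. Let $\epsilon=(vs/T)^{1/(\alpha+1)}$, which lies in $[s/T,1]$. Use $m=\lfloor T/h\rfloor$ segments of length $h=\lceil s/\epsilon\rceil\le T$, and set all losses to zero on any remaining rounds. Then
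\[
\frac{T\epsilon}{4s}\le m\le\frac{T\epsilon}s .
\]
Reserve a separate group of $2^s$ experts for each segment. This is possible because $m2^s\le N$.

At the start of a segment, the members of its group are the \emph{survivors}. On each round of the segment, every expert that is not a survivor has loss $\epsilon$. If there are at least two survivors and they carry weight at least $\frac12$, the adversary splits them into two sets of equal size. The set with more weight has loss $1$ and is eliminated, and the other has loss $0$. On all other rounds, every survivor has loss $0$.

Each split costs the player at least $\frac14$. If $s$ splits occur, the segment costs at least $s/4$. If fewer occur, there are always at least two survivors, so each round costs at least $\min\{\epsilon/2,1/4\}\ge\epsilon/4$. The segment again costs at least $h\epsilon/4\ge s/4$. The player's total loss is therefore at least
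\[
\frac{ms}4\ge\frac{T\epsilon}{16}\ge\frac1{32}\,T^{\frac\alpha{\alpha+1}}(v\log_2N)^{\frac1{\alpha+1}}.
\]
The competitor follows, in each segment, an expert that survives to its end. It has zero loss. All the experts it uses have losses in $\{0,\epsilon\}$ throughout the game, so they are within $\epsilon$ of each other in the metric $\max_t|\ell_{t,i}-\ell_{t,j}|$. It switches $m-1$ times, and hence $P_\alpha\le m\epsilon^\alpha\le v$.

\emph{Part 2.} We use a hierarchy of Hedge instances, as in Cesa-Bianchi et al.\ (2017). Replacing $\rho$ by $\min\{1,\rho\}$, assume $\rho\le1$. Let $\mathcal S$ be the set of competitors with $P_\alpha\le v$, with the distance $\max_t\rho(i_t,j_t)$. Any member of $\mathcal S$ can be followed to within $\epsilon$ using at most $v/\epsilon^\alpha$ switches, by moving to its current expert only when that expert is more than $\epsilon$ away. A subset of $\mathcal S$ with pairwise distances above $2\epsilon$ therefore has at most $(NT)^{1+v/\epsilon^\alpha}$ elements.

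For $0\le l\le L=\lceil\log_2T\rceil$, let $\mathcal S_l$ be a maximal subset with pairwise distances above $2^{-l}$. Then $\mathcal S_0$ is a singleton. Attach each element of $\mathcal S_{l+1}$ to an element of $\mathcal S_l$ within distance $2^{-l}$, and delete the nodes with no descendant at depth $L$. Each leaf plays its own sequence, and each internal node runs Hedge on its children.

All leaves below a node at depth $l$ are within $2^{1-l}$ of it. On each round, the losses of its children therefore lie in an interval of length $2^{2-l}$. Tuned Hedge at that node has regret at most $2^{2-l}\sqrt{(T/2)\ln|\mathcal S_{l+1}|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Every competitor is within $2^{-L}\le1/T$ of a leaf. Summing along the branch to that leaf bounds the regret by
\[
1+\sum_{l=0}^{L-1}2^{2-l}\sqrt{\tfrac T2\big(1+v\,2^{(l+2)\alpha}\big)\ln(NT)}\ \le\ c_\alpha\sqrt{Tv\ln N},
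\]
since the series converges for $\alpha<2$.
\end{proof}

\end{document}
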